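# CONTINUOUS DESCENT METHODS FOR CONVEX FUNCTIONS WITHOUT A SHARP MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a coercive convex function on a Banach space which is Lipschitz on bounded sets and whose minimizing sequences approach its set of minimizers. We assume that its small sublevel sets resemble, at every scale, members of a compact family of subspaces. We show that, for initial points in a given ball, an open everywhere dense set of descent vector fields, Lipschitz on bounded sets, generates trajectories which converge uniformly to the set of minimizers. The minimum need be neither sharp nor unique. An example in $c_0$ shows that compactness of the family cannot be omitted. These two results determine exactly which two-sided growth conditions at a minimizer guarantee the conclusion in all Banach spaces.

*2020 Mathematics Subject Classification.* 34G20, 47J35, 54E52, 90C25.

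*Key words and phrases.* Convex function; descent method; growth condition; open dense set; weak sharp minimum.

## 1. Introduction and preliminaries

A continuous descent method for a convex function $f$ is the flow of a vector field along which $f$ does not increase. Such a flow may stall, but in the sense of Baire category most descent methods do minimize $f$. This was shown for discrete methods in [8] and for continuous ones in [1, 2, 9]. Aizicovici, Reich and Zaslavski [3, Theorem 1.6] then obtained an *open* everywhere dense set of convergent methods, so that convergence survives small errors in the field. To our knowledge, theirs is the strongest published result of this kind. It requires a sharp minimum, which excludes every function that is differentiable at its minimizer and every function with more than one minimizer.

Here we replace sharpness by a geometric condition on the sublevel sets, valid in any Banach space. We also show that some such condition is needed: for a suitable function on $c_0$, the fields with a spurious rest point are dense in a nonempty open set.

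Let $(X,\|\cdot\|)$ be a real Banach space. Write $B(r)=\{x:\|x\|\le r\}$, and let $d(x,C)$ be the distance from $x$ to a set $C$. For a continuous convex function $f:X\to\mathbb R$ and $\lambda\ge0$, put
$$S_\lambda=\{x\in X: f(x)\le \inf f+\lambda\},\qquad S=S_0 .$$
We assume throughout that

- C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;
- C(ii) $S\neq\emptyset$;
- C(iii) if $f(x_n)\to\inf f$, then $d(x_n,S)\to0$;
- C(iv) $f$ is Lipschitz on bounded sets.

In [3] it is also assumed that

- C(v) $f(x)\ge f(\bar x)+\Delta\|x-\bar x\|$ for some $\bar x\in X$, some $\Delta>0$ and all $x\in X$.

Let $f^0(x,u)$ be the right derivative of $f$ at $x$ in the direction $u$, and let $\operatorname{Lip}(V,r)$ be the Lipschitz constant of a mapping $V$ on $B(r)$. As in [3], $\mathcal A_1$ consists of the mappings $V:X\to X$ which are Lipschitz on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. It carries the complete metrizable uniformity with base
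$$E(r,\epsilon)=\{(V,W):\operatorname{Lip}(V-W,r)\le\epsilon,\ \|Vx-Wx\|\le\epsilon\text{ for }x\in B(r)\}.$$
A *trajectory* of $V$ is a $C^1$ solution of $x'(t)=Vx(t)$, $t\ge0$. The following fact is proved in [2] when $S$ is a singleton.

**Proposition 1.1.** *Each $V\in\mathcal A_1$ has exactly one trajectory starting at any given point, and $f$ does not increase along it.*

*Proof.* There is a unique local solution. The right derivative of $f\circ x$ is $f^0(x(t),Vx(t))\le0$, so the solution stays in a sublevel set. This set is bounded, so $V$ is bounded on it and the solution is global. □

For closed subspaces $Y,Z\subset X$, let $g(Y,Z)$ be the Hausdorff distance between $Y\cap B(1)$ and $Z\cap B(1)$. This is a version of the gap metric [6, Chapter IV]. Our replacement for C(v) is as follows.

- C(vi) There are $\bar x\in S$, $\kappa\ge1$, $\bar\lambda>0$ and a $g$-compact family $\mathcal Y$ of closed subspaces such that, for each $\lambda\in(0,\bar\lambda]$ and each $r>0$, some $Y\in\mathcal Y$ satisfies
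$$Y\cap B(r)\subset S_\lambda-\bar x\subset Y+B(\kappa r).\tag{1.1}$$

Any finite family is compact, and the subspaces may have infinite dimension and codimension. By a *gauge* we mean a convex, strictly increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

**Proposition 1.2.** *Condition* C(vi) *holds in each of the following cases.*

(a) *The set $S$ has nonempty interior relative to its closed affine hull, and for some gauge $\phi$ and some $c\ge1$,*
$$\phi(d(x,S))\le f(x)-\inf f\le\phi(c\,d(x,S))\quad\text{whenever } d(x,S)\text{ is small.}$$

(b) *The space $X$ is a topological direct sum $X_0\oplus\dots\oplus X_m$ with $\dim X_0<\infty$, and for some $\bar x\in S$ and $c\ge1$,*
$$F(x)\le f(\bar x+x)-\inf f\le F(cx)\quad\text{for all small }x.$$
*Here $F(x)=\max\{f_0(x_0),\phi_1(\|x_1\|),\dots,\phi_m(\|x_m\|)\}$, the $\phi_i$ are gauges, and $f_0\geq 0$ is an even convex function vanishing only at $0$.*

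*Proof.* (a) Translate so that $Z\cap B(\bar r)\subset S\subset Z$ for a closed subspace $Z$ and some $\bar r>0$. For small $\lambda$ and $a=\phi^{-1}(\lambda)$ we have $S+B(a/c)\subset S_\lambda\subset S+B(2a)$. Take $Y=X$ if $r\le a/c$, $Y=Z$ if $a/c<r\le\bar r$, and $Y=\{0\}$ otherwise.

(b) Fix a Euclidean structure on $X_0$. By John's theorem [5], a symmetric convex body in $X_0$ lies between a centered ellipsoid and its multiple by $\sqrt{\dim X_0}$. So for small $\lambda$, the set $S_\lambda-\bar x$ lies between two fixed multiples of a product of an ellipsoid in $X_0$ and balls in $X_1,\dots,X_m$. Let $Y$ be spanned by those semiaxes and balls whose length or radius is at least $c'r$, where $c'$ is a large constant. Then (1.1) holds with a fixed $\kappa$. The subspaces $Y_0\oplus\bigoplus_{i\in I}X_i$, with $Y_0\subset X_0$ and $I\subset\{1,\dots,m\}$, form a compact family. □

Case (a) contains C(v). It also contains $\|x\|^p$ for $p\ge1$, twice differentiable functions with a uniformly positive second derivative at the minimizer, and weak sharp minima [4] attained on a finite-dimensional set. Case (b) allows different orders of growth, as in $\sum_i\|x_i\|^{p_i}$.

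To obtain a rate of convergence we use either of two further conditions.

- D(i) For some $p\ge1$ and $c_1,c_2>0$, we have $c_1d(x,S)^p\le f(x)-\inf f\le c_2d(x,S)^p$ whenever $d(x,S)$ is small.
- D(ii) $S=\{\bar x\}$, and $f(\bar x+2u)-\inf f\le q\,(f(\bar x+u)-\inf f)$ for some $q\ge1$ and all small $u$.

We can now state our results.

**Theorem 1.3.** *Assume* C(i)–C(iv) *and* C(vi)*, and let $M_0>0$. Then there is an open everywhere dense set $\mathcal F\subset\mathcal A_1$ such that each $U\in\mathcal F$ has a neighborhood $\mathcal U$ with the following property.*

(P) *For each $\epsilon>0$ there is $T_\epsilon>0$ such that every trajectory of every $W\in\mathcal U$ with $\|x(0)\|\le M_0$ satisfies $d(x(t),S)\le\epsilon$ for all $t\ge T_\epsilon$.*

*If* D(i) *or* D(ii) *holds as well, then there are $C,c>0$ such that all these trajectories satisfy*
$$d(x(t),S)\le Ce^{-ct}d(x(0),S),\qquad t\ge0 .$$

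Under C(v), the first assertion is [3, Theorem 1.6].

**Theorem 1.4.** *Let $\phi\le\psi$ be gauges for which there is no $c\ge1$ such that*
$$\psi(r)\le\phi(cr)\quad\text{for all small }r>0.\tag{1.2}$$
*Then there are a convex function $f$ on $c_0$ with $\phi(\|x\|)\le f(x)\le\psi(\|x\|)$ for all $x$, and a nonempty open set $\mathcal O\subset\mathcal A_1$, with the following property. For every $M_0>0$, the fields which vanish at some point of $B(M_0)\setminus\{0\}$ are dense in $\mathcal O$.*

This function satisfies C(i)–C(iv) with $S=\{0\}$. It also satisfies (1.1) with $\kappa=1$, for a family of subspaces which is not compact.

**Corollary 1.5.** *For gauges $\phi\le\psi$, the following are equivalent.*

(i) *Condition* (1.2) *holds for some $c\ge1$.*

(ii) *The first assertion of Theorem 1.3 holds for every Banach space, every $M_0>0$ and every convex $f$ such that, for some $\bar x$ and all $x$,*
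$$\phi(\|x-\bar x\|)\le f(x)-f(\bar x)\le\psi(\|x-\bar x\|).$$

*Proof.* Such a function satisfies C(i)–C(iv). If (i) holds, apply Proposition 1.2(a) and Theorem 1.3. If (i) fails, then every open dense set contains one of the fields of Theorem 1.4, and that field has a constant trajectory in $B(M_0)\setminus S$. □

Thus growth between $r^{p}$ and $r^{p'}$ near the minimizer suffices in all Banach spaces exactly when $p=p'$. Taking $\psi(r)=\phi(r)+r$, we see that C(v) cannot be replaced by a lower bound $\phi(\|x-\bar x\|)$ with $\phi(r)=o(r)$ and nothing else. We do not claim that C(vi) is necessary for an individual function, and we do not decide whether Theorem 1.4 has an analogue in Hilbert space.

Section 2 contains auxiliary results. Theorem 1.3 is proved in Section 3 and Theorem 1.4 in Section 4.

## 2. Auxiliary results

In this section and the next we assume C(i)–C(iv) and C(vi), with $\bar x=0$ and $\inf f=0$. Convexity gives
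$$(\lambda/\mu)S_\mu\subset S_\lambda\subset S_\mu,\qquad 0<\lambda<\mu.\tag{2.1}$$
Hence we may enlarge $\bar\lambda$, at the cost of enlarging $\kappa$, so that $B(M_0)\subset S_{\bar\lambda}$. Fix $M$ with $S_{\bar\lambda}\subset B(M)$. By (2.1) and C(iii), the map $\lambda\mapsto S_\lambda$ is continuous on $[0,\bar\lambda]$ in the Hausdorff metric.

Following [2, 3], we put $V_\gamma x=Vx-\gamma x$ for $V\in\mathcal A_1$ and $\gamma\in(0,1)$. Since $f^0(x,\cdot)$ is sublinear and $f^0(x,-x)\le0$, we have $V_\gamma\in\mathcal A_1$. Also $V_\gamma\to V$ as $\gamma\to0$. The proof in [3] shows that all fields near $V_\gamma$ decrease $f$ strictly. We study instead the distances from a trajectory to several sublevel sets at once.

Let $\partial_\lambda(z)$ be the subdifferential at $z$ of the convex function $d(\cdot,S_\lambda)$. Every $\ell\in\partial_\lambda(z)$ satisfies
$$\|\ell\|\le1,\qquad \ell(z-p)\ge d(z,S_\lambda)\quad\text{for all }p\in S_\lambda.\tag{2.2}$$
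The right derivative of $d(\cdot,S_\lambda)$ at $z$ in a direction $u$ is $\max\{\ell(u):\ell\in\partial_\lambda(z)\}$.

**Lemma 2.1.** *There are a closed subspace $Z$ and $\bar r>0$ such that $Z\cap B(\bar r)\subset S\subset Z$.*

*Proof.* Fix $r>0$, and let $\lambda\to0$ in (1.1) along a sequence for which the subspaces converge. Their limit $Y_r\in\mathcal Y$ satisfies $Y_r\cap B(r)\subset S$ and $d(p,Y_r)\le\kappa r$ for all $p\in S$. Let $Z$ be the limit of $Y_r$ along a suitable sequence $r\to0$. Then $S\subset Z$, and consequently $Y_r\subset Z$ for all $r$. Choose $\bar r$ with $g(Y_{\bar r},Z)<1$. Riesz's lemma gives $Y_{\bar r}=Z$. □

**Lemma 2.2.** *Let $V\in\mathcal A_1$, $L=\operatorname{Lip}(V,M)$, $\lambda\in[0,\bar\lambda]$ and $z\in S_{\bar\lambda}$.*

(a) *$Vp\in Z$ for all $p\in S$.*

(b) *The trajectory of $V$ starting at $z$ satisfies $d(x(t),S_\lambda)\le e^{Lt}d(z,S_\lambda)$.*

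(c) *$\ell(Vz)\le L\,d(z,S_\lambda)$ for all $\ell\in\partial_\lambda(z)$.*

*Proof.* Sublevel sets are invariant by Proposition 1.1. For $S$, this gives (a). For (b), use Gronwall's inequality in $B(M)$ to compare $x(\cdot)$ with the trajectories starting in $S_\lambda$. By (b), $\ell(x(t)-z)\le(e^{Lt}-1)d(z,S_\lambda)$, which gives (c). □

The next lemma says that a field close to $V_\gamma$ cannot stall at many consecutive scales.

**Lemma 2.3.** *Let $V\in\mathcal A_1$ and $\gamma\in(0,1)$. There are $\Lambda\ge2$, a natural number $N$ and $\delta>0$ with the following property. Let $(W,V_\gamma)\in E(M,\delta)$, $R>0$, $r_j=\Lambda^{-j}R$ and $0<\lambda_1\le\dots\le\lambda_N\le\bar\lambda$. Then there do not exist $z_j\in S_{\bar\lambda}$ and $\ell_j\in\partial_{\lambda_j}(z_j)$, $1\le j\le N$, such that for all $j$ and $k$,*
$$d(z_j,S)\le R,\qquad d(z_j,S_{\lambda_k})\le2r_k,\qquad d(z_j,S_{\lambda_j})\ge r_j/2,\qquad \ell_j(Wz_j)\ge-2r_j.\tag{2.3}$$

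*Proof.* Put
$$L=\operatorname{Lip}(V,M),\qquad K=(4L+6)/\gamma,\qquad \Lambda=8K+4\kappa+15.$$
Cover $\mathcal Y$ by $m$ sets of diameter less than $1/\Lambda$, and put
$$N=2m+1,\qquad \delta=\min\{\gamma\bar r/2,\ \Lambda^{-N}\}.$$
Suppose that (2.3) holds. Let $h=W-V_\gamma$ and $\sigma_j=\sup\ell_j(S_{\lambda_j})\geq 0$.

For $p\in S$, Lemma 2.2(a) gives $hp\in Z\cap B(\delta)$, so $(\bar r/\delta)hp\in S\subset S_{\lambda_j}$. Therefore $\ell_j(hz_j)\le\delta\sigma_j/\bar r+\delta\|z_j-p\|$. Taking the infimum over $p$, we obtain
$$\ell_j(hz_j)\le\gamma\sigma_j/2+r_j .$$
By (2.2), $\ell_j(z_j)\ge\sigma_j$. Together with Lemma 2.2(c) and (2.3), this yields
$$-2r_j\le\ell_j(Vz_j)-\gamma\ell_j(z_j)+\ell_j(hz_j)\le2Lr_j-\gamma\sigma_j/2+r_j .$$
Hence
$$\sigma_j\le Kr_j,\qquad 1\le j\le N.\tag{2.4}$$

Let $Y_j$ satisfy (1.1) for the pair $(\lambda_j,r_j)$. By the choice of $N$, there are $i<j<k$ with $g(Y_i,Y_k)<1/\Lambda$. We have
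$$Y_i\cap B(\Lambda r_j)\subset S_{\lambda_i}\subset S_{\lambda_j}.$$
By (2.4), $\ell_j$ has norm at most $K/\Lambda$ on $Y_i$. Thus it has norm at most $(K+1)/\Lambda$ on $Y_k$.

Choose $p\in S_{\lambda_j}$ and $p'\in S_{\lambda_k}$ with $\|z_j-p\|\le3r_j$ and $\|z_j-p'\|\le3r_k$. Both points lie in $S_{\lambda_k}\subset Y_k+B(\kappa r_k)$. Therefore $z_j-p=v+w$, where
$$v\in Y_k,\qquad \|w\|\le(2\kappa+3)r_j/\Lambda\le r_j,\qquad \|v\|\le4r_j.$$
Now (2.2) and (2.3) give
$$r_j/2\le\ell_j(z_j-p)\le(4K+2\kappa+7)r_j/\Lambda<r_j/2,$$
which is impossible. □

Let $R>0$ and $\theta\in(0,1)$. We call $y_1,\dots,y_k\in S_{\bar\lambda}$ an *$(R,\theta)$-chain* if
$$\theta R<d(y_l,S)\le2R\quad(l\le k),\qquad d\bigl(y_l,S_{f(y_{l+1})}\bigr)>\theta R\quad(l<k).\tag{2.5}$$

**Lemma 2.4.** *Fix $\theta\in(0,1)$. For each $R>0$, the lengths of the $(R,\theta)$-chains are bounded by a natural number $k(R)$. Under* D(i) *or* D(ii)*, this bound can be chosen independently of $R$.*

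*Proof.* Put $\mu_l=f(y_l)$. Choose $p\in S$ with $\|y_l-p\|\le3R$. By (2.5), the point $y_l+(\theta/3)(p-y_l)$ is not in $S_{\mu_{l+1}}$. Hence, by convexity,
$$\mu_{l+1}\le(1-\theta/3)\mu_l.\tag{2.6}$$
Also $\mu_1\le\bar\lambda$ and, by C(iii), $\mu_k\ge\inf\{f(x):d(x,S)\ge\theta R\}>0$. This proves the first assertion.

By C(iii) and C(iv), the inequalities in D(i) and D(ii) extend to all of $S_{\bar\lambda}$ after a change of constants. Under D(i) we have $\mu_1/\mu_k\le(c_2/c_1)(2/\theta)^p$, and (2.6) bounds $k$ independently of $R$.

Assume D(ii). Choose natural numbers $n$ and $\nu$ with $2^n\ge3\kappa/\theta$ and $(1-\theta/3)^\nu\le q^{-n}$. By (2.6),
$$2^nS_{\mu_{l+\nu}}\subset S_{\mu_l}.\tag{2.7}$$
Let $Y_l$ satisfy (1.1) for $(\mu_l,R)$, and cover $\mathcal Y$ by $m'$ sets of diameter less than $\theta/6$. Suppose that $k>(2\nu+1)m'$. Then $g(Y_i,Y_j)<\theta/6$ for some $i,j$ with $j\ge i+2\nu+1$.

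Put $l=i+\nu$. By (2.7), $2^ny_l\in Y_i+B(\kappa R)$. So $y_l$ is within $\theta R/3$ of a point of $Y_i\cap B(3R)$, and hence within $\theta R$ of a point $w\in Y_j\cap B(3R)$. Since $2^{-n}w\in S_{\mu_j}$, (2.7) gives $w\in S_{\mu_{j-\nu}}\subset S_{\mu_{l+1}}$. This contradicts (2.5). □

## 3. Completion of the proof of Theorem 1.3

Fix $V\in\mathcal A_1$ and $\gamma\in(0,1)$, and take $\Lambda$, $N$ and $\delta$ from Lemma 2.3. Apply Lemma 2.4 with $\theta=\Lambda^{-N}$, and put $T(R)=Nk(R)+1$. Let $(W,V_\gamma)\in E(M,\delta)$, and let $x(\cdot)$ be a trajectory of $W$ with $\|x(0)\|\le M_0$. It stays in $S_{\bar\lambda}$. We first establish the following property.

(P1) If $R>0$, $a\ge0$, $b=a+T(R)$ and $d(x(t),S)\le R$ on $[a,b]$, then $d(x(b),S)\le R/2$.

Suppose instead that $d(x(b),S)>R/2$. Put $r_j=\Lambda^{-j}R$ and
$$D(s,\lambda)=\max_{s\le t\le b}d(x(t),S_\lambda),\qquad s\in[a,b],\ \lambda\in[0,\bar\lambda].$$
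This function is continuous in $\lambda$ and nonincreasing in both variables. Moreover, $D(s,0)>r_1$ and $D(s,\bar\lambda)=0$. For $1\le j\le N$, let $\lambda_j(s)$ be the least $\lambda$ with $D(s,\lambda)\le r_j$. Then $\lambda_j(s)>0$ and $D(s,\lambda_j(s))=r_j$. The numbers $\lambda_j(s)$ are nondecreasing in $j$ and nonincreasing in $s$.

We claim that for each $s\in\{a+1,\dots,b\}$ there is $j$ such that
$$D(s-1,\lambda_j(s))>2r_j.\tag{3.1}$$
Suppose that (3.1) fails for every $j$, and write $\lambda_j=\lambda_j(s)$. Fix $j$, put $u(t)=d(x(t),S_{\lambda_j})$, and choose $t_1\in[s,b]$ with $u(t_1)=r_j$. The function
$$v(t)=u(t)+2r_j(t-t_1)$$
satisfies $v(t_1-1)\le0$ and $v(t_1)=r_j$. Let $t_2$ be the last point of $[t_1-1,t_1]$ at which $v=r_j/2$. Then $u(t_2)\ge r_j/2$, and the right derivative of $u$ at $t_2$ is at least $-2r_j$.

Put $z_j=x(t_2)$. There is then $\ell_j\in\partial_{\lambda_j}(z_j)$ with $\ell_j(Wz_j)\ge-2r_j$. Since $t_2\in[s-1,b]$, we also have $d(z_j,S_{\lambda_k})\le2r_k$ for every $k$. Thus (2.3) holds, contrary to Lemma 2.3. This proves the claim.

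By the definition of $T(R)$, a single index $j$ satisfies (3.1) for $k(R)+1$ values $s_1<s_2<\cdots$ of $s$. For each $l$, some $t\in[s_l-1,b]$ satisfies
$$d(x(t),S_{\lambda_j(s_l)})>2r_j,\qquad d(x(t),S_{\lambda_j(s_l-1)})\le r_j.$$
Hence there is $y_l\in S_{\lambda_j(s_l-1)}$ with
$$\|y_l-x(t)\|\le2r_j\le R,\qquad d(y_l,S_{\lambda_j(s_l)})>r_j\ge\theta R.$$
Since $f(y_{l+1})\le\lambda_j(s_{l+1}-1)\le\lambda_j(s_l)$, these points form an $(R,\theta)$-chain of length $k(R)+1$. This contradicts Lemma 2.4, and (P1) follows.

We have $d(x(t),S)\le M$ for all $t\geq 0$. Repeated use of (P1) gives
$$d(x(t),S)\le2^{-n}M\quad\text{for all } t\ge\sum_{i=0}^{n-1}T(2^{-i}M).$$
So the interior $\mathcal U(V,\gamma)$ of $\{W:(W,V_\gamma)\in E(M,\delta)\}$ has property (P). As in [3], let $\mathcal F$ be the union of all the sets $\mathcal U(V,\gamma)$. It is open, and it is everywhere dense because it contains every $V_\gamma$.

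Finally, assume D(i) or D(ii). Then $T(R)=T$ does not depend on $R$, and (P1) gives
$$d(x(t),S)\le\tfrac12\max_{t-T\le s\le t}d(x(s),S),\qquad t\ge T.$$
It follows that $d(x(t),S)\le2^{-n}\max_{0\le s\le T}d(x(s),S)$ for $t\ge nT$. By Lemma 2.2(b), this maximum is at most $e^{L'T}d(x(0),S)$, where $L'=\operatorname{Lip}(V,M)+1+\delta$. This gives the exponential estimate. □

## 4. Proof of Theorem 1.4

We construct a field in which small coordinates drive larger ones through a long cascade. A bounded correction of the small coordinates, cut off at the scale of the largest one, then has a small Lipschitz constant and creates a rest point. The difficulty is to keep the corrected field in $\mathcal A_1$.

The cascade is related to the weighted shifts used in [10] for a different stability problem. Formula (4.6) below is a truncated form of Kuratowski's embedding [7].

### The function

Let $X=c_0$, with unit vectors $e_i$. The functions $\alpha=\psi^{-1}$ and $\beta=\phi^{-1}$ are concave and $\alpha\le\beta$. Since (1.2) fails, $\limsup_{\lambda\to0}\beta(\lambda)/\alpha(\lambda)=\infty$.

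Split $\mathbb N$ into an infinite set $J$ and sets $I_n=\{i(n,1),\dots,i(n,n)\}$, $n\ge1$. Put $R_n=2^{n+3}$. We can choose $\lambda_n\downarrow0$ inductively, with $\beta(\lambda_1)\le1$, so that the numbers $\rho_n=\beta(\lambda_n)/(2\cdot100^nR_n)$ satisfy
$$\alpha(\lambda_n)\Bigl(1+\sum_{m<n}\frac{\beta(\lambda_m)}{\alpha(\lambda_m)}\Bigr)\le\frac{\rho_n}8,\qquad \beta(\lambda_{n+1})\le\frac{\rho_n}{16}.\tag{4.1}$$
Put $\tau_n=\lambda_n/R_n$, and define concave functions $w_{n,i}$ on $[0,\infty)$ by
$$w_{n,i}(\mu\tau_n)=\begin{cases}\rho_n100^k\min\{\mu,R_n\},& i=i(n,k),\\ \rho_n\bigl(\min\{100^n\mu,1\}+\min\{\mu,R_n\}\bigr),& i\notin I_n.\end{cases}$$
They satisfy $w_{n,i}(\lambda)\le\beta(\lambda_n)\min\{\lambda/\lambda_n,1\}$. Set
$$b_i=\min\Bigl\{\beta,\ \alpha+\sum_nw_{n,i}\Bigr\},\qquad f(x)=\sup_ib_i^{-1}(|x_i|).$$
Each $b_i$ is continuous, concave and strictly increasing, and $\alpha\le b_i\le\beta$. Hence $f$ is convex and $\phi(\|x\|)\le f(x)\le\psi(\|x\|)$. The functions $b_i$ with $i\in J$ all coincide.

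The sublevel sets of $f$ are the boxes $\{x:|x_i|\le b_i(\lambda)\text{ for all }i\}$. So (1.1) holds with $\kappa=1$ and $Y=\overline{\operatorname{span}}\{e_i:b_i(\lambda)\ge r\}$.

Let $\lambda\le\lambda_n$. By concavity, $w_{n,i}(\lambda)\le\beta(\lambda)$, and $w_{m,i}(\lambda)\le\beta(\lambda_m)\alpha(\lambda_n)/\alpha(\lambda_m)$ for $m<n$. By (4.1), the terms with $m>n$ add up to at most $\rho_n/8$. Therefore
$$w_{n,i}\le b_i\le w_{n,i}+\rho_n/4\quad\text{on }[0,\lambda_n].\tag{4.2}$$

Call an index $i$ *active* at $x\ne0$ if $|x_i|=b_i(f(x))$. Near such a point, $f$ is the maximum of finitely many of its terms. Each $b_i^{-1}$ has positive one-sided derivatives on $(0,\infty)$. Thus, for $x\neq0$,
$$f^0(x,u)\le0\iff x_iu_i\le0\ \text{ for every index } i \text{ active at }x.\tag{4.3}$$

### The field

Fix $n$. We pass to the *$n$-th units* by replacing $f$ with $\tau_n^{-1}f(\rho_n\cdot)$, each $b_i$ with $\rho_n^{-1}b_i(\tau_n\cdot)$, and each field $U$ with $\rho_n^{-1}U(\rho_n\cdot)$. This preserves Lipschitz constants and the descent condition.

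Write $R=R_n$ and $x=(z,y)$, where $z_k=x_{i(n,k)}$ for $1\le k\le n$ and $y$ consists of the other coordinates. Put $z_0=\|y\|$. For $0\le\mu\le R$, (4.2) becomes
$$100^k\mu\le b_{i(n,k)}(\mu)\le100^k\mu+\tfrac14,\tag{4.4}$$
and, for $i\notin I_n$,
$$b_i(\mu)\le\mu+\tfrac54,\qquad b_i(\mu)\ge\mu+1\ \text{ if }\mu\ge100^{-n}.\tag{4.5}$$
Put
$$\Omega=\{x:\ z_0\le4,\ \ 3\le2^{-k}z_k\le5\text{ for }1\le k\le n\}.$$

We define finite sets $F_j\subset\mathbb N\setminus I_n$ inductively, starting with $F_1=\emptyset$. Given $F_j$, let $Q_j$ be the set of those $x\in\Omega$ which are supported on $I_n\cup F_j$ and satisfy $z_0\le2$. This is a finite-dimensional compact convex set. Choose a finite $(1/j)$-net $\{q^a:a\in A_j\}$ in $Q_j$, indexed by a set $A_j\subset J\setminus F_j$. Put
$$F_{j+1}=F_j\cup A_j\cup(\{1,\dots,j\}\setminus I_n).$$
The formula
$$\xi_j(q)=q+\sum_{a\in A_j}\bigl(4-\min\{\|q-q^a\|,1\}\bigr)e_a\tag{4.6}$$
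defines an isometry of $Q_j$ into $\Omega$. Put $x^a=\xi_j(q^a)$ for $a\in A_j$, and $\Gamma_j=\{x^a:a\in A_j\}$.

Let $\vartheta(s)=\min\{1,\max\{s-2,0\}\}$. Define $G$ coordinatewise by
$$G_{i(n,k)}(x)=2^{k+2}\vartheta(2^{1-k}z_{k-1}),\qquad G_i(x)=\max\{\tfrac72-4d(x,\Gamma_j),0\}\quad(i\in A_j),$$
and $G_i=0$ for all other $i$.

**Lemma 4.1.** *Let $i\in A_j$ and $G_i(x)>0$. Then $2<x_i<5$. If $i$ is also active at $x$, then $G_i(x)-x_i\le-\frac12$, and for every $a\in A_j$,*
$$G_i(x)-x_i\le G_i(x^a)-x^a_i-\min\{\|x-x^a\|,1\}.\tag{4.7}$$

*Proof.* Consider the pseudometric $\omega(a,c)=\min\{\|q^a-q^c\|,1\}$ on $A_j$. We have $x^a_i=4-\omega(a,i)$, and so
$$G_i(x^a)-x^a_i=\omega(a,i)-\tfrac12.\tag{4.8}$$
Let $\sigma=d(x,\Gamma_j)=\|x-x^c\|$, where $c\in A_j$. Since $\sigma<7/8$, we have $2<x_i<5$.

If $i$ is active, then $b_i=b_c$ gives $x_i\ge x_c\ge4-\sigma$. Hence $G_i(x)-x_i\le-\frac12-3\sigma$. Also $x_i\le4-\omega(c,i)+\sigma$, so $\omega(c,i)\le2\sigma$. Therefore
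$$\min\{\|x-x^a\|,1\}\le\sigma+\omega(a,c)\le3\sigma+\omega(a,i).$$
Together with (4.8), this gives (4.7). □

In particular, $G(x)$ is finitely supported and $G=0$ on $B(2)$. Moreover, $\|G(x)\|\le R/2$ and $G$ is $8$-Lipschitz.

**Lemma 4.2.** *If $i$ is active at $x$, then $x_i(G_i(x)-x_i)\le0$.*

*Proof.* Since $G_i\ge0$, we may assume that $x_i>0$. For $i\notin I_n$, use Lemma 4.1. Let $i=i(n,k)$. If $x_i\ge2^{k+2}$, the assertion is immediate. Otherwise (4.4) gives $f(x)<2^{k+2}100^{-k}$. Then $z_{k-1}\le2^k$, by (4.4) if $k\ge2$ and by (4.5) if $k=1$. Hence $G_i(x)=0$. □

Multiply $G(x)$ by $\min\{1,\max\{2-\|x\|/R,0\}\}$, return to the original units, and call the result $G^n$. It is $9$-Lipschitz and vanishes outside the annulus $2\rho_n<\|x\|<2R_n\rho_n$. By (4.1), these annuli are pairwise disjoint and lie in $B(1)$. Put
$$Vx=-x+\sum_nG^nx.$$
Then $V$ is $19$-Lipschitz, and $V\in\mathcal A_1$ by (4.3) and Lemma 4.2. In the $n$-th units, $Vx=-x+G(x)$ whenever $1\le\|x\|\le R$. Define
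$$\mathcal O=\{U\in\mathcal A_1:\operatorname{Lip}(U-V,1)<1/100\}.$$

### The rest points

The fields $U_\epsilon$ with $U\in\mathcal O$ and small $\epsilon\in(0,1)$ are dense in $\mathcal O$. So it suffices to approximate a field $U\in\mathcal O$ which, for some such $\epsilon$, satisfies
$$\operatorname{sgn}(x_i)U_i(x)\le-\epsilon|x_i|\quad\text{whenever }i\text{ is active at }x.\tag{4.9}$$
Fix $n$ and work in the $n$-th units. The mapping $H=U-V$ is $(1/100)$-Lipschitz on $B(R)$. Also $H0=0$, because $S=\{0\}$ is invariant under both fields.

**Lemma 4.3.** *For $x\in\Omega$, we have $|H_{i(n,k)}(x)|\le2^k$ for $1\le k\le n$, and $|H_i(x)|\le2$ for $i\notin I_n$.*

*Proof.* The case $k=n$ follows from $\|x\|\le5\cdot2^n$. Let $i=i(n,k)$ with $k<n$, or let $i\notin I_n$ and put $k=0$. Obtain $x'$ from $x$ by replacing $y,z_1,\dots,z_k$ with zero. By (4.4),
$$f(x')\le\mu:=10\cdot2^k\,100^{-k-1}.$$
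Put $s=b_i(\mu)$. Then $s\le2^k/4$ if $k\ge1$, and $s\le1.35$ if $k=0$.

The index $i$ is active at both points $x^\pm=x'\pm se_i$, and $G_i(x^\pm)=0$. Thus $V_i(x^\pm)=\mp s$, and (4.3) applied to $U$ gives
$$H_i(x^+)\le s,\qquad H_i(x^-)\ge-s.$$
Since $\|x-x^\pm\|\le7\cdot2^k$, we obtain $|H_i(x)|\le s+0.07\cdot2^k$. This implies both bounds. □

The set $\{H(z,0):\|z\|\le R\}$ is compact in $c_0$, and the sets $F_j$ exhaust $\mathbb N\setminus I_n$. We can therefore fix $j$ so large that $20/j\le\epsilon\,100^{-n}$ and
$$|H_i(z,0)|\le1/100\quad\text{for all }\|z\|\le R\text{ and } i\notin I_n\cup F_j.\tag{4.10}$$
Let $\pi$ be the projection onto the coordinates in $I_n\cup F_j$.

At each point $\xi_j(q)$, $q\in Q_j$, we have $G_{i(n,k)}=2^{k+2}$ for all $k$. By Lemma 4.1, we also have $G_i=0$ there for $i\in F_j$. Lemma 4.3 now shows that
$$q\mapsto\pi(G+H)(\xi_j(q))$$
maps $Q_j$ into itself. By Brouwer's theorem it has a fixed point $q$, and then $\pi U\xi_j(q)=0$.

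Choose $a\in A_j$ with $\|q-q^a\|\le1/j$, and put $u=Ux^a$. Since $U$ is $20$-Lipschitz on $B(R)$,
$$\|\pi u\|\le\epsilon\,100^{-n}.\tag{4.11}$$
For $i\notin I_n\cup F_j$, we have $|V_i(x^a)|\le\frac12$ by (4.8) if $i\in A_j$, and $V_i(x^a)=0$ otherwise. With Lemma 4.3, this gives $\|u\|\le3$. Define
$$Wx=Ux-\chi(x)u,\qquad \chi(x)=\max\{1-2^{-n}\|x-x^a\|,0\}.$$
Then $Wx^a=0$.

**Lemma 4.4.** *$W\in\mathcal A_1$.*

*Proof.* Where $\chi(x)>0$, the vector $Wx$ is a convex combination of $Ux$ and $Ux-u$. By (4.3), it suffices to show that
$$\operatorname{sgn}(x_i)(U_i(x)-u_i)\le0\tag{4.12}$$
whenever $\chi(x)>0$ and $i$ is active at $x$.

At such a point, $z_n>2^{n+1}$ and $\|x\|\le R$. So (4.4) and (4.5) give $100^{-n}\le f(x)\le R$ and $s:=|x_i|\ge100^{-n}$. If $i\in I_n\cup F_j$, then (4.12) follows from (4.9) and (4.11).

Let $i\notin I_n\cup F_j$. By (4.5), $s\ge1$ and $\|y\|\le2s$. By (4.10), $|H_i(x)|\le0.03s$ and $|H_i(x^a)|\le0.05$. Hence
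$$|H_i(x)-H_i(x^a)|\le\min\{0.08s,\ 0.01\|x-x^a\|\}.\tag{4.13}$$
There are three cases.

1. Suppose that $G_i(x)=0$. Then the left-hand side of (4.12) is at most $-s+\frac12+0.08s<0$.

2. Suppose that $G_i(x)>0$ and $i\notin A_j$. By Lemma 4.1, $0<x_i<5$ and $V_i(x)\le-\frac12$, while $V_i(x^a)=0$. So the left-hand side of (4.12) is at most $-\frac12+0.4<0$.

3. Suppose that $G_i(x)>0$ and $i\in A_j$. Again $0<x_i<5$, so the right-hand side of (4.13) is at most $\min\{\|x-x^a\|,1\}$. Now (4.12) follows from (4.7). □

Return to the original units and denote the field just constructed by $W^n$. The difference $W^n-U$ has Lipschitz constant at most $3\cdot2^{-n}$ and is bounded by $3\rho_n$. Hence $W^n\to U$ in $\mathcal A_1$. Each $W^n$ vanishes at a nonzero point of norm at most $R_n\rho_n$, and $R_n\rho_n\to0$. This proves Theorem 1.4. □
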